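\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\K{\mathcal{K}}
\def\Ig{I_{good}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Conditional Subspace Recovery and Regression\\ from Fourth Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear relation may hold only on a $\mu$ fraction of a population, selected by an unknown DNF formula. We study the recovery of the $r$-dimensional subspace spanned by these inliers. We assume only that quadratic forms have bounded variance on the inliers, whose covariance is arbitrary. From $O(r^2\log r/\mu)$ samples, a polynomial time spectral algorithm lists at most $1.1/\mu$ subspaces. One of them contains the true subspace and has only $O(1/\mu)$ extra dimensions, which is optimal for lists of dimension-independent size. This improves the assumptions, sample size and error in the main theorem of Juba and Liang, and gives relative Frobenius error $O(\mu^{-1/2})$ for the second moment matrix. From the same samples, a second algorithm lists the subspace exactly, and solves the noisy regression problem, in time $\exp(O(r^{1-\Omega(\mu^2)}))$ times a polynomial for fixed $\mu$. It needs no anti-concentration. We show that exact recovery can require a list of superpolynomial size.
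\end{abstract}

\section{\uppercase{Introduction}}

A linear model that fails on a whole population may be accurate on a segment of it. Conditional linear regression asks for such a segment, described by a $k$-DNF formula, along with the model. The task is due to \citet{J17}, who solved it for sparse models, and \citet{HJLW19} treated sparse models under $\ell_p$ losses. \citet{CJLLR20} allowed dense models, provided that the terms of the formula select data with nearly equal covariances.

To remove that restriction, \citet{JL21} recast the task as a search for the subspace spanned by the segment. Their main theorem (Theorem~3.2 there) concerns a segment of probability $\mu$ whose mean is zero and whose covariance is a projection matrix $\Pi_*$ on $\R^d$. Quadratic forms on the segment must be certifiably hypercontractive and have bounded variance. From $(d\log d/\mu)^{16}$ samples, a sum-of-squares relaxation then lists $O(1/\mu)$ matrices, one of which is within $O(1/\mu)$ of $\Pi_*$ in Frobenius norm.

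This guarantee has two limitations. The segment is unknown, so we cannot arrange in advance for its covariance to be a projection. Also, a Frobenius error of this size does not identify any linear relation: as \citet{BK21} point out, it is vacuous for hyperplanes. Juba and Liang further asked whether certifiable hypercontractivity is needed, whether fewer samples suffice, and whether a spectral algorithm could replace the relaxation.

\subsection{Our Contribution}

We answer these three questions and address both limitations. The only distributional assumption we keep is bounded variance. In this summary its constant $C$ is fixed, and $r$ is the dimension of the subspace.

Theorem~\ref{main} gives a polynomial time spectral algorithm that uses $O(r^2\log r/\mu)$ samples and allows any covariance. It lists at most $1.1/\mu$ subspaces, and one of them \emph{contains} the true subspace with $O(1/\mu)$ extra dimensions. Thus every linear relation satisfied by that candidate holds exactly on the segment, and at most $O(1/\mu)$ independent relations are missed. The Frobenius error is $O(\mu^{-1/2})$. The same bound holds for the second moment matrix in relative Frobenius norm.

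Theorem~\ref{exact} removes the extra dimensions. For fixed $\mu$, it uses the same samples and time $\exp(O(r^{1-\Omega(\mu^2)}))$ times a polynomial. It lists a constant-factor spectral approximation to the second moment matrix. This yields the exact subspace and, under noise, a predictor whose loss on the segment is within a constant factor of the best.

Theorem~\ref{lower} explains why there are two algorithms. Error $o(\mu^{-1/2})$ requires a list that grows with the dimension. Moreover, already for $\mu=0.4$, error $0.6$ requires a list of size $d^{\Omega(\log d)}$. In particular, arbitrary accuracy in polynomial time, which is described in the introduction of \citet{JL21} but is not part of their theorem, cannot be obtained for $\Pi_*$ from bounded variance.

\subsection{Related Work}

The closest work to Theorem~\ref{main} is the spectral algorithm of \citet{DKLPP23} for list-decodable covariance estimation. For Gaussian inliers it uses $\tilde O(d^2/\mu^6)$ samples and has relative Frobenius error $O(\mu^{-4}\log(1/\mu))$, which allows $\tilde O(\mu^{-8})$ extra dimensions. Like that algorithm and the multifilter of \citet{DKS18}, we split the data along polynomials of large variance. Their algorithm whitens each piece by its own second moment, which can inflate the inliers' variance by $\mu^{-2}$. Our new step is a rescaling under which the inflation is a constant on average (Lemma~\ref{rescale}). Its log-determinant potential is in the spirit of the scalings used by \citet{HM13} and \citet{FM20}. Their algorithm has a smaller running time than we prove for ours.

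When the covariance is a projection, Frobenius error $O(\mu^{-1/2})$ can also be obtained by applying list-decodable mean estimation \citep{CSV17,CMY20} to the matrices $yy^\top$. We do not claim that special case as new. It gives neither containment of the subspace nor a relative bound for general covariances.

The closest work to Theorem~\ref{exact} is that of \citet{IK22}. They obtain spectral approximation and exact recovery with $d^{\mathrm{poly}(1/\mu)}$ samples and time, and we borrow their idea of pruning with the Paley--Zygmund inequality. Like \citet{KKK19}, they require certifiable anti-concentration, which fails even on the Boolean cube. \citet{KKK19} show that without anti-concentration a list of size $d$ may be needed. The algorithm of \citet{HM13} requires general position and $\mu>r/d$. Under bounded variance alone, we know of no earlier exact method faster than exponential searches such as RANSAC \citep{FB81}.

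Our exact algorithm uses two further known ideas. The vector $\E[f(\ip wu)u]-\E[f'(\ip wu)]w$ is the statistic of \citet{BKSSM06} for finding non-Gaussian directions. Smoothing a polynomial map by Gaussian noise, and paying for a shift of the Gaussian, is a technique from the study of random tensors \citep{L06,BGJLR24,A25}.

\section{\uppercase{Preliminaries}}

We receive $N$ independent samples $(x,y)$ from a distribution $\mathcal D$ on $\{0,1\}^n\times\R^d$. A \emph{$k$-DNF} is an OR of \emph{terms}, each an AND of at most $k$ literals, and $m$ is the number of possible terms. An unknown $k$-DNF $c^*$ has $\Pr[c^*(x)=1]\ge\mu$. The samples that satisfy it are the \emph{inliers}. Put
\[
\Sigma=\E[yy^\top\mid c^*(x)=1].
\]
Let $V$ be the range of $\Sigma$, let $r\ge1$ be its dimension, and let $\Pi_*$ be the projection onto $V$.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $M^{\dagger/2}$ for the square root of the pseudoinverse. Sets of samples may contain repeated points. For such a set $T$, the symbols $\E_T$ and $\Var_T$ refer to the uniform distribution on $T$, and $M_T$ is its second moment matrix in the coordinates currently in use. Running times count real arithmetic operations, with exact eigendecomposition and sampling of uniform and Gaussian numbers.

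\begin{definition}[Bounded Variance]\label{bv}
Let $C\ge1$. A random vector $y$ with $\E yy^\top=M$ has \emph{$C$-bounded variance} if every symmetric matrix $Q$ satisfies
\[
\Var(y^\top Qy)\le C\|M^{1/2}QM^{1/2}\|_F^2=C\tr(QMQM).
\]
\end{definition}

When $M$ is a projection, this is the variance assumption of \citet{BK21} and \citet{JL21}. It is preserved by linear maps and involves no moments beyond the fourth. From now on, $y$ has $C$-bounded variance under $\mathcal D|c^*$, and the algorithms know $C$ and $\mu$. We set
\[
\delta=\frac1{100C},\qquad \theta=\frac{\delta}{4000}.
\]

\begin{lemma}[Bounded Variance Under Sampling]\label{sampling}
Let $N\ge K_0Cr^2\log(2r)/\mu$ for a large absolute constant $K_0$. With probability at least $0.999$, there is a set $\Ig$ of inliers such that every $J\subseteq\Ig$ with $|J|\ge(1-\delta)|\Ig|$ has the following properties:
\begin{enumerate}
\item $|J|\ge0.96\mu N$, and $J$ spans $V$;
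\item $\|\Sigma^{\dagger/2}M_J\Sigma^{\dagger/2}-\Pi_*\|_F\le\frac12$, and hence $\frac12\Sigma\preceq M_J\preceq\frac32\Sigma$;
\item $J$ has $20C$-bounded variance.
\end{enumerate}
\end{lemma}

The proof is standard and appears in Appendix~\ref{app-aux}. We call such sets $J$ \emph{large}. We will also use the following consequence of the Cauchy--Schwarz inequality. If $\Var_T(u^\top Qu)\le\lambda\|Q\|_F^2$ for all symmetric $Q$, then
\begin{equation}\label{subset}
\|M_J-M_T\|_F^2\le\lambda|T|/|J|\qquad\text{for all nonempty }J\subseteq T.
\end{equation}
Indeed, $\ip{M_J-M_T}{Q}^2\le\E_J(u^\top Qu-\ip{M_T}Q)^2\le\frac{|T|}{|J|}\Var_T(u^\top Qu)$.

\section{\uppercase{Results}}

\subsection{Preprocessing}

For regression we follow \citet{JL21} and let $y$ consist of a constant $1$, the predictor variables, and the response as the last coordinate. A predictor is then a vector $v$ with last coordinate $-1$, and its loss on $c^*$ is $v^\top\Sigma v$. The theorems below hold for any $y$ satisfying Definition~\ref{bv}, whether or not it has this form.

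We set the Boolean attributes aside until Section~\ref{dnf}. In particular, we do not duplicate points to make the terms disjoint, a step that can reduce $\mu$ by a factor of $m$. Theorems~\ref{main} and~\ref{exact} use only the existence of $\Ig$, so they remain true if an adversary chooses the outliers after seeing the inliers.

\subsection{Main algorithm: enclosing the data subspace}

\begin{theorem}\label{main}
Let $\mathcal D|c^*$ have $C$-bounded variance, and let $N\ge K_0Cr^2\log(2r)/\mu$. In time $\mathrm{poly}(N,d)$, Algorithm~\ref{alg1} outputs at most $1.1/\mu$ positive semidefinite matrices. With probability at least $0.99$, one of them, $\hat\Sigma$, has range containing $V$ and satisfies
\[
\|\hat\Sigma^{\dagger/2}\Sigma\hat\Sigma^{\dagger/2}-\hat\Pi\|_F^2=O(C^3/\mu),
\]
where $\hat\Pi$ projects onto the range of $\hat\Sigma$. In particular, $\hat\Pi-\Pi_*$ is a projection matrix of rank $O(C^3/\mu)$, and $\|\hat\Pi-\Pi_*\|_F=O(\sqrt{C^3/\mu})$.
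\end{theorem}

The algorithm splits the sample into pieces while keeping $\Ig$ nearly intact. A \emph{score} for a piece $T$ is a random function $f:T\to\R$, drawn from a finite family, with $\E_f\Var_Tf>0$. It is \emph{valid} if $J=T\cap\Ig$ is nonempty and
\begin{equation}\label{valid}
\E_f\Var_Jf\le\theta^2\,\frac{|T|}N\,\E_f\Var_Tf.
\end{equation}
To \emph{cut} $T$ by a score, shift each $f$ to have median zero on $T$ and put $g=f|f|$. Choose $f$ with probability proportional to its original probability times $\max g-\min g$. Then choose $\tau$ uniformly from $(\min g,\max g)$, and split $T$ into $\{g>\tau\}$ and $\{g\le\tau\}$. This is the rounding from the proof of Cheeger's inequality \citep{A86}.

The scores come from a change of coordinates. Let $T$ span a space $U$ of dimension $D$, and let $A:\R^d\to\R^D$ be linear, bijective on $U$, and zero on $U^\perp$. In the coordinates $u=Ay$, let $M=\E_Tuu^\top$. Let $\K$ be the covariance operator of $uu^\top$ on symmetric matrices, so that $\ip Q{\K Q}=\Var_T(u^\top Qu)$. Write $\lambda_1\ge\lambda_2\ge\cdots$ for its eigenvalues and $Q_1,Q_2,\dots$ for orthonormal eigenmatrices. For parameters $\kappa,\lambda\ge1$, define
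\begin{gather*}
\Phi(A)=\tr M-\log\det M+\frac\kappa{4\lambda}\sum_a(\lambda_a-\lambda)_+^2,\\
\omega_a=\kappa\lambda_a(\lambda_a/\lambda-1)_+,\qquad \omega=\sum_a\omega_a,\qquad W=\sum_a\omega_aQ_a^2.
\end{gather*}
The first two terms of $\Phi$ favor $M=I$, and the third penalizes quadratic forms of large variance. The gradient of $\Phi$ under the updates $A\mapsto e^{H/2}A$ is $M+W-I$. We call $A$ \emph{balanced} if $\|M+W-I\|_F\le1$. Gradient descent finds a balanced map in time polynomial in $|T|,d,\kappa$ (Lemma~\ref{descent}).

\begin{algorithm}[h]
\caption{}\label{alg1}
\textbf{Input:} The $N$ vectors $y$, and the parameters $C,\mu$.\\
\textbf{Output:} A list of at most $1.1/\mu$ matrices.\\
\textbf{Operation:} Begin with the whole sample as one piece. Process each piece $T$ as follows.
\begin{enumerate}
\item Discard $T$ if $|T|<0.95\mu N$ or all of its points are zero.
\item Find a balanced map $A$ for $\kappa=2|T|/(\mu N)$ and $\lambda=240CN/(\theta^2|T|)$.
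\item If $\omega\le2\kappa\lambda$, add $\hat\Sigma=(A^\top A)^\dagger$ to the list.
\item Otherwise, cut $T$ by the score that equals $u^\top Q_au$ with probability $\omega_a/\omega$, and process both parts.
\end{enumerate}
\end{algorithm}

\begin{lemma}[A Balanced Map Gives an Estimate or a Score]\label{rescale}
Let $A$ be balanced, and let $J\subseteq T$ have $|J|\ge|T|/\kappa$. The following hold in the coordinates $u=Ay$.
\begin{enumerate}
\item If $\omega\le2\kappa\lambda$, then $\|M_J-I\|_F\le5\sqrt{\kappa\lambda}$.
\item If $\omega>2\kappa\lambda$ and $J$ has $C'$-bounded variance, then the score in Step~4 satisfies $\E_f\Var_Tf\ge\lambda$ and $\E_f\Var_Jf\le12C'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $M$ and $W$ are positive semidefinite and $M+W\preceq2I$, so each has norm at most $2$. Also $\tr W=\omega$. Put $\Delta=M_J-M$. By \eqref{subset}, $\|\Delta\|_F^2\le\kappa\lambda_1$. If $\lambda_1>2\lambda$, then $\omega\ge\omega_1\ge\kappa\lambda_1$. Thus in all cases
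\[
\|\Delta\|_F^2\le\max\{2\kappa\lambda,\omega\}.
\]
In the first case $\|W\|_F^2\le2\omega\le4\kappa\lambda$, and so
\[
\|M_J-I\|_F\le\|\Delta\|_F+\|W\|_F+1\le5\sqrt{\kappa\lambda}.
\]
In the second case, only indices with $\lambda_a>\lambda$ have positive weight, so $\E_f\Var_Tf\ge\lambda$. Using $\tr(QM_JQM_J)\le\tr(Q^2M_J^2)$ and $M_J^2\preceq2M^2+2\Delta^2$, we get
\[
\E_f\Var_Jf\le\frac{C'}\omega\tr(WM_J^2)
\le\frac{C'}\omega\left(2\|M\|^2\tr W+2\|W\|\,\|\Delta\|_F^2\right)\le12C'.\qedhere
\]
\end{proof}

The bound $12C'$ does not depend on $\mu$. The next lemma shows that the losses over all cuts do not depend on $\mu$ either.

\begin{lemma}[Valid Cuts Keep the Inliers Together]\label{cuts}
Consider a random decreasing sequence of subsets of the sample, of bounded length. Each step either deletes arbitrary points, or cuts by a valid score and keeps the side with more points of $\Ig$. The expected number of points of $\Ig$ lost in the cuts is at most $10\theta|\Ig|$. Hence, with probability at least $0.995$, the cuts lose at most $\delta|\Ig|/2$ of them.
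\end{lemma}

\begin{proof}
Condition on the history before a cut of $T$. Let $J=T\cap\Ig$, $\theta_T=\theta\sqrt{|T|/N}$, and $Z=\E_f(\max g-\min g)$. Let $S$ be $\{g>\tau\}$ if $\tau>0$ and $\{g\le\tau\}$ if $\tau<0$. The median is zero, so $|S|\le|T|/2$. A point $i$ lies in $S$ with probability $\E_f|g_i|/Z$, and points $i,j$ are separated with probability $\E_f|g_i-g_j|/Z$. With $\xi=|S\cap J|/|J|$, put
\[
a=\E\frac{|S|}{|T|}=\frac{\E_f\E_Tf^2}Z,\qquad b=\E\xi=\frac{\E_f\E_Jf^2}Z.
\]
The cut loses a fraction $\ell=\min\{\xi,1-\xi\}\le2\xi(1-\xi)$ of $J$. Since $|g_i-g_j|\le|f_i-f_j|(|f_i|+|f_j|)$, Cauchy--Schwarz and \eqref{valid} give
\[
\E\ell\le\frac{\E_f\E_{i,j\in J}|g_i-g_j|}Z
\le\sqrt{\frac{2\E_f\Var_Jf}Z}\,\sqrt{4b}
\le2\sqrt2\,\theta_T\sqrt{ab}\le\sqrt2\,\theta_T(a+b).
\]
Let $T'$ be the side kept, and let $\sigma=1-|T'|/|T|$. We always have $\sigma\ge|S|/|T|$, and $\sigma\ge\frac12$ when $\xi>\frac12$. Therefore $a\le\E\sigma$ and $b\le\E\ell+\Pr[\xi>\frac12]\le\E\ell+2\E\sigma$. As $\theta_T\le0.1$, rearranging gives
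\[
\E\ell\le5\theta_T\E\sigma\le10\theta\,\E\left[\sqrt{|T|/N}-\sqrt{|T'|/N}\right].
\]
The decreases of $\sqrt{|T|/N}$ along the sequence sum to at most $1$. This proves the first claim, and Markov's inequality gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
There are fewer than $N$ cuts, so the running time is polynomial. The accepted pieces are disjoint and each has at least $0.95\mu N$ points, which bounds the list size.

Condition on the event of Lemma~\ref{sampling}. After each cut, follow the side with more points of $\Ig$, and stop if $J=T\cap\Ig$ ceases to be large. While $J$ is large, $T$ is not discarded and $|J|\ge|T|/\kappa$. By Lemma~\ref{rescale}, any score used then has
\[
\E_f\Var_Jf\le240C=\theta^2\frac{|T|}N\lambda\le\theta^2\frac{|T|}N\E_f\Var_Tf,
\]
so it is valid. By Lemma~\ref{cuts}, with probability at least $0.995$ we reach an accepted piece whose $J$ is large. The range of its $\hat\Sigma$ is the span of $T$, which contains $V$.

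Let $M_J$ now refer to the original coordinates. Lemma~\ref{rescale} gives $\|AM_JA^\top-I\|_F\le5\sqrt{\kappa\lambda}$, and Lemma~\ref{sampling} gives
\[
\|A(\Sigma-M_J)A^\top\|_F\le\tfrac12\|A\Sigma A^\top\|\le\|AM_JA^\top\|\le1+5\sqrt{\kappa\lambda}.
\]
Hence $\|A\Sigma A^\top-I\|_F^2\le121\kappa\lambda$, where $\kappa\lambda=480C/(\theta^2\mu)=O(C^3/\mu)$. The map $A$ is $\hat\Sigma^{\dagger/2}$ followed by an isometry from the span of $T$ to $\R^D$, so this is the stated bound. Finally, $A\Sigma A^\top$ has $D-r$ zero eigenvalues, so $D-r\le121\kappa\lambda$.
\end{proof}

\subsection{Identifying the subspace exactly}

\begin{theorem}\label{exact}
Fix $C$ and $\mu$. Under the hypotheses of Theorem~\ref{main}, there is an algorithm that, given $r$, runs in time
\[
\exp\big(O(r^{1-c_0\mu^2})\big)\cdot\mathrm{poly}(N,d)
\]
and outputs a list of matrices. With probability at least $0.99$, one of them, $\hat\Sigma$, satisfies $\Sigma/K\preceq\hat\Sigma\preceq K\Sigma$ with $K=(2C/\mu)^{O(1)}$. In particular, its range is exactly $V$. Here $c_0>0$ and the exponent in $K$ are absolute, and the constants in the running time depend on $C,\mu$.
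\end{theorem}

Any upper bound on the rank, such as $d$, may be given in place of $r$. The plan is to find a direction in which the inliers are much thinner than their piece, and delete the points that are far out in that direction. The following lemma, proved in Appendix~\ref{app-dir}, finds any particular such direction with subexponentially small probability. A uniformly random guess would succeed only with probability $e^{-\Omega(D)}$.

\begin{lemma}[Finding a Direction of Concentration]\label{direction}
Fix $\alpha\in(0,1]$, $\lambda\ge1$ and $\eta>0$, and let $\ell$ be the least odd integer that is at least $10^7/\alpha^2$. There is a randomized polynomial time procedure with the following property. Let its input $T\subset\R^D$ have $M_T=I$ and $\lambda$-bounded variance. For every unit vector $v$ with $\Pr_T[|\ip vu|\le\eta]\ge\alpha$, its output $\hat v$ satisfies
\[
\Pr\big[\|\hat v-v\|\le\ell\eta\big]\ge\exp\big(-O(D^{1-1/(72\ell)})\big).
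\]
The implied constant depends only on $\alpha,\lambda,\eta$.
\end{lemma}

We use the lemma with the parameters
\[
\alpha=\frac\mu4,\qquad\lambda=\frac{160C}{\theta^2\mu^3},\qquad
L=\lceil8\lambda\ln(2/\mu)\rceil,\qquad\eta^2=\frac{\delta\mu}{40L\ell^2}.
\]
To \emph{whiten} $T$ is to choose coordinates $u$ on its span in which $M_T=I$.

\begin{algorithm}[h]
\caption{(one trial)}\label{alg2}
\textbf{Input:} The $N$ vectors $y$, and the parameters $C,\mu$.\\
\textbf{Output:} A list of at most $L$ matrices.\\
\textbf{Operation:} Let $T$ be the whole sample. Repeat $L$ times:
\begin{enumerate}
\item Partition $T$, discarding pieces as in Step~1 of Algorithm~\ref{alg1}. Whiten each piece. Accept it if $\lambda_1\le\lambda$, and otherwise cut it by $u^\top Q_1u$ and process both parts.
\item Replace $T$ by a uniformly random accepted piece, or stop if there is none. Output $M_T$ in the original coordinates.
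\item Whiten $T$, run Lemma~\ref{direction}, and delete the points with $|\ip{\hat v}u|>\frac12$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{exact}]
Condition on the event of Lemma~\ref{sampling}, and suppose that $J=T\cap\Ig$ is large. In whitened coordinates $M_J\preceq(2/\mu)I$. A score in Step~1 therefore has $\Var_Jf\le80C/\mu^2=\theta^2(\mu/2)\lambda$, so it is valid. If $T$ is accepted and has rank $D$, then \eqref{subset} gives $D-r\le2\lambda/\mu$.

Call a round \emph{successful} if, in Step~2, $J$ is large and $M_J\succeq(\eta^2/2)M_T$. In that case Lemma~\ref{sampling} gives $(\eta^2/3)M_T\preceq\Sigma\preceq(4/\mu)M_T$, which is the required approximation.

Suppose instead that $J$ is large but the round is not successful. In whitened coordinates, fix a unit vector $v$ with $v^\top M_Jv<\eta^2/2$. At least half of $J$ has $|\ip vu|\le\eta$, so Lemma~\ref{direction} applies. Assume that $\|\hat v-v\|\le\ell\eta$. Then
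\[
\E_J\ip{\hat v}u^2\le\eta^2+4\ell^2\eta^2/\mu\le5\ell^2\eta^2/\mu,
\]
so Step~3 deletes at most a fraction $20\ell^2\eta^2/\mu=\delta/(2L)$ of $J$. On the other hand, $\E_T\ip{\hat v}u^2=\|\hat v\|^2\ge\frac12$ and $\E_T\ip{\hat v}u^4\le(\lambda+1)\|\hat v\|^4$. By the Paley--Zygmund inequality, Step~3 deletes at least a fraction $1/(8\lambda)$ of $T$.

Now consider an idealized trial. Its cuts have their usual distribution. In Step~2 it picks the piece reached by following the majority of $\Ig$, and in Step~3 it draws $\hat v$ conditioned on $\|\hat v-v\|\le\ell\eta$. It stops at a successful round, or as soon as the cuts have lost more than $\delta|\Ig|/2$ points of $\Ig$. Until it stops, $J$ is large and its scores are valid. By Lemma~\ref{cuts}, it stops for the second reason with probability at most $0.005$. It cannot complete $L$ deletions, since that would leave $|T|\le(1-\frac1{8\lambda})^LN\le\mu N/2<|J|$. So it succeeds with probability at least $0.995$.

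In each round, whatever the history, the real trial makes the two idealized choices with probability at least
\[
\pi=(\mu/2)\exp\big(-O((r+2\lambda/\mu)^{1-1/(72\ell)})\big).
\]
It therefore succeeds with probability at least $0.995\pi^L$. We run $\lceil10\pi^{-L}\rceil$ independent trials and combine their lists. Since $L$ is a constant and $\ell=O(\mu^{-2})$, the running time is as stated.
\end{proof}

\subsection{Limits on short lists}

\begin{theorem}\label{lower}
Suppose that an algorithm lists, with probability at least $0.99$, a matrix within Frobenius distance $\varepsilon$ of $\Pi_*$ whenever $c^*$ is a $1$-DNF of probability at least $\mu$ and $\mathcal D|c^*$ has mean zero, covariance $\Pi_*$ and $8$-bounded variance. The following hold for any sample size and running time.
\begin{enumerate}
\item Let $\mu\le\frac12$ and $b=\lfloor1/\mu\rfloor$, and let $d\ge2b$ be a multiple of $b$. If $\varepsilon<\sqrt{b/2}$, then on some input with $n=d/b$ the expected list size is at least $0.99\mu d$.
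\item Let $\mu=0.4$, and let $d$ be a large odd power of $2$. If $\varepsilon\le0.6$, then on some input with $n=2d^6$ the expected list size is at least $0.99\,d^{(\log_2d-1)/2}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app-lower}. Bounded variance is a quadratic inequality in $Q$, so it always has a degree-$2$ sum-of-squares certificate. The theorem does not rule out smaller errors under assumptions on higher moments.

\subsection{Obtaining a $k$-DNF Condition}\label{dnf}

Because Theorem~\ref{main} gives containment, the elimination method of \citet{J16} turns its output into a condition with no loss of coverage.

\begin{corollary}
Let $\gamma\in(0,1)$. With $O((m+\log(2/\mu))/(\gamma\mu))$ further samples, we can attach in polynomial time a $k$-DNF $c_U$ to the range $U$ of each matrix in Theorem~\ref{main}. With probability at least $0.98$, some pair has $\dim U\le r+O(C^3/\mu)$, has every term of $c^*$ in $c_U$, and satisfies $\Pr[y\in U\mid c_U(x)=1]\ge1-\gamma$.
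\end{corollary}

\begin{proof}
Let $c_U$ consist of all terms that are satisfied by no new sample with $y\notin U$. Take a union bound over the at most $2^{m+1}/\mu$ pairs of a listed subspace and a formula. With probability $0.99$, every $U$ has $\Pr[c_U(x)=1,\ y\notin U]\le\gamma\mu$. If $U\supseteq V$, then almost surely no term of $c^*$ is eliminated, so $\Pr[c_U(x)=1]\ge\mu$.
\end{proof}

For regression with noise we use Theorem~\ref{exact}, followed by greedy covering as in \citet{CJLLR20}.

\begin{corollary}
Suppose also that $c^*$ has $t$ terms and probability $\mu$, and that some predictor has loss at most $\epsilon$ on it. With probability at least $0.99$, Theorem~\ref{exact} yields a list of predictors, one of which has loss at most $K^2\epsilon$ on $\mathcal D|c^*$. Given $t$, $\epsilon$, $\gamma\le\frac12$ and $N'\ge400/(\gamma^2\mu)$ further samples, polynomial time per candidate suffices to find, with probability at least $0.97$ overall, a predictor and a $k$-DNF that covers $(1-\gamma)\mu N'$ of these samples with average loss $O(K^2t\log(2/\gamma)\,\epsilon)$.
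\end{corollary}

\begin{proof}
For each listed $\hat\Sigma$, take a predictor $v$ minimizing $v^\top\hat\Sigma v$. For the correct $\hat\Sigma$ and the best predictor $v_*$, we have $v^\top\Sigma v\le Kv_*^\top\hat\Sigma v_*\le K^2\epsilon$. By the inequalities of Chebyshev and Markov, with probability $0.98$ the formula $c^*$ covers at least $(1-\gamma/2)\mu N'$ new samples, and $v$ has total loss at most $B=100K^2\epsilon\mu N'$ on them.

For each candidate, keep the terms on which its total loss is at most $B$. Choose $\lceil t\ln(2/\gamma)\rceil$ of them greedily to maximize coverage. For $v$, all terms of $c^*$ are kept, so each choice closes at least a $1/t$ fraction of the gap to the coverage of $c^*$. The final coverage is at least $(1-\gamma/2)^2\mu N'\ge(1-\gamma)\mu N'$. Return any pair that covers $(1-\gamma)\mu N'$ samples. Its total loss is at most $\lceil t\ln(2/\gamma)\rceil B$.
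\end{proof}

\section{\uppercase{Discussion and Future Directions}}

Bounded variance alone determines the data subspace up to $\Theta(1/\mu)$ dimensions with a short list, and a spectral algorithm attains this. Our constants and our bound on the number of gradient steps are large, so we do not claim that the algorithms are practical. We have not optimized the factor $C^3$.

For exact recovery, the necessary list size lies between $r^{\Omega(\log r)}$ and $\exp(O(r^{1-c_0\mu^2}))$, and closing this gap is open. There is heuristic evidence that our running time has the right form. The $\ell$-point Gauss--Hermite rule, for odd $\ell$, matches $2\ell-1$ Gaussian moments and has mass at least $\ell^{-1/2}$ at zero. Mix it evenly with a Gaussian and hide it in a random direction, as in \citet{DKS17}. With $\ell=\Theta(\mu^{-2})$, this places a $\mu$ fraction of the data on a hyperplane. With at most $d^3$ samples, the standard low-degree calculation \citep{MW21} suggests that detection needs degree $d^{1-O(\mu^2)}$. This is not a proof of hardness, and low-degree predictions can fail for subspace recovery \citep{JV26}.

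Finally, Theorem~\ref{lower} concerns listing a prescribed subspace. It leaves open whether, under bounded variance, polynomial time suffices to find some condition with a good predictor.

\appendix

\section{Analysis of Algorithm 1}\label{app-aux}

We use the matrix Chernoff bound \citep{T12} in the following form. If $X_i$ are independent positive semidefinite $q\times q$ matrices with $\|X_i\|\le b$ and $\|\sum_i\E X_i\|\le a$, then $\Pr[\|\sum_iX_i\|\ge2a]\le q(e/4)^{a/b}$.

\begin{proof}[Proof of Lemma~\ref{sampling}]
The inliers lie in $V$ almost surely. Choose coordinates on $V$ in which $\Sigma=I$, and put $Z=yy^\top-I$. Under $\mathcal D|c^*$ we have $\E Z=0$ and $\E\ip ZQ^2\le C\|Q\|_F^2$, so $\E\|Z\|_F^2\le Cr^2$.

Let $\Ig$ consist of the inliers with $\|Z\|_F^2\le Cr^2/\delta$. An inlier fails this test with probability at most $\delta\le0.01$. Conditioned on passing, $Z$ has $\E\ip ZQ^2\le2C\|Q\|_F^2$, and Cauchy--Schwarz gives $\|\E Z\|_F\le\sqrt{C\delta}/(1-\delta)\le0.11$. For large $K_0$, the following hold together with probability at least $0.999$:
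\[
|\Ig|\ge0.97\mu N,\qquad
\E_{\Ig}\ip ZQ^2\le4C\|Q\|_F^2\ \text{ for all }Q,\qquad
\|\E_{\Ig}Z\|_F\le\tfrac14.
\]
The first is a scalar Chernoff bound. Given the indices in $\Ig$, the second is the matrix Chernoff bound for the operators $Z\otimes Z$, with $q\le r^2$, $a=2C|\Ig|$ and $b=100C^2r^2$. The third is Chebyshev's inequality, since the empirical mean has total variance at most $2Cr^2/|\Ig|$.

For a large $J$, Cauchy--Schwarz on $\Ig\setminus J$ gives $\|\E_JZ\|_F\le(\frac14+\sqrt{4C\delta})/(1-\delta)\le\frac12$. This proves the first two properties. Since $M_J\succeq I/2$,
\[
\Var_J(y^\top Qy)\le\E_J\ip ZQ^2\le5C\|Q\|_F^2\le20C\tr(QM_JQM_J).\qedhere
\]
\end{proof}

\begin{lemma}[Computing a Balanced Map]\label{descent}
For $\kappa,\lambda\ge1$, a balanced map can be found in time $\mathrm{poly}(|T|,d,\kappa)$.
\end{lemma}

\begin{proof}
Since $x-\ln x\ge x/2$ for $x>0$, we have $0\le\tr M\le2\Phi$. Also
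\[
\|\K\|_F\le\tr\K\le\E_T\|u\|^4\le|T|(\tr M)^2.
\]
Start with $M=I$, so that $\Phi\le D+\kappa|T|^2D^4$. As long as $\Phi$ does not increase, $\tr M$ and $\|\K\|_F$ remain polynomially bounded.

Let $H$ be symmetric with $\|H\|_F=1$, and replace $A$ by $e^{sH/2}A$ for some $s\in[0,1]$. Then $\tr M$ becomes $\tr(e^{sH}M)$, and $\log\det M$ grows by $s\tr H$. The operator $\K$ becomes $e^{s\mathcal H}\K e^{s\mathcal H}$, where $\mathcal H(Q)=(HQ+QH)/2$ and $\|\mathcal H\|\le1$.

The sum $\sum_a(\lambda_a-\lambda)_+^2$ is the squared Frobenius distance from $\K$ to the convex set of self-adjoint operators with all eigenvalues at most $\lambda$. Its gradient is therefore $2(\K-\lambda)_+$, which is $2$-Lipschitz. Since $\ip{Q_a}{\mathcal HQ_a}=\ip H{Q_a^2}$,
\[
\frac\kappa{4\lambda}\ip{2(\K-\lambda)_+}{\mathcal H\K+\K\mathcal H}=\ip HW.
\]
It follows that
\[
\Phi(e^{sH/2}A)\le\Phi(A)+s\ip{M+W-I}H+O(s^2)\big(\tr M+\kappa\|\K\|_F^2\big).
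\]
The last term is at most $\Lambda s^2$ for a polynomially bounded $\Lambda\ge1$. If $A$ is not balanced, take $H$ opposite to $M+W-I$ and $s=1/(2\Lambda)$. This lowers $\Phi$ by at least $1/(4\Lambda)$, which can happen only polynomially many times.
\end{proof}

\section{Analysis of Algorithm 2}\label{app-dir}

We prove Lemma~\ref{direction}. Implied constants depend only on $\alpha,\lambda,\eta$, and $o(1)$ refers to $D\to\infty$. For bounded $D$, a uniformly random unit vector succeeds with constant probability, so we assume that $D$ is large. Put
\[
p=8\ell,\qquad s=D^{1/(16p)},\qquad\tau=s/\sqrt D,\qquad T_0=\{u\in T:\|u\|^2\le2D\}.
\]
Bounded variance with $Q=I$ gives $\Pr_T[u\notin T_0]\le\lambda/D$. For a function $\phi$ on $T$, write $\|\phi\|_q=(\E_T|\phi|^q)^{1/q}$. For a vector $w$, define the seminorm $\nu(w)=\|1_{T_0}\ip wu\|_p$. Duality and Cauchy--Schwarz give
\begin{equation}\label{dual}
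\|\E_T\phi\,u\|\le\|\phi\|_2,\qquad\|\E_T\phi\,(uu^\top-I)\|_F\le\sqrt\lambda\,\|\phi\|_2.
\end{equation}

\subsection{Estimating from a very noisy vector}

Let $f=(f_u)_{u\in T}$ be real polynomials of degree less than $p$, with $f_u=0$ outside $T_0$. For a standard Gaussian number $\gamma$ and $X\in\R^D$, define
\[
\tilde f_u(x)=\E_\gamma f_u(x+\mathrm i\tau\|u\|\gamma),\qquad H_f(X)=\E_T\big[\tilde f_u(\ip Xu)\,u\big].
\]
The real polynomial $\tilde f_u$ undoes the effect of Gaussian noise of variance $\tau^2\|u\|^2$. The next lemma shows that $H_f$ remains accurate when its argument carries noise of length about $s$, which is unbounded.

\begin{lemma}[Deconvolution]\label{deconv}
Fix $w\in\R^D$ and put $a_u=\ip wu$. Suppose that $\|f_u^{(j)}(a_u)\|_4\le B$ for $1\le j<p$. Let $X=w+\tau g$ with $g\sim\mathcal N(0,I)$. Then
\[
H_f(X)=F+c\,(X-w)+e,\qquad\text{where } F=\E_Tf_u(a_u)u,\quad c=\E_Tf_u'(a_u),
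\]
and $\E_g\|e\|^2=O(B^2D^{-3/8})$.
\end{lemma}

\begin{proof}
Let $\chi_{j,u}=\tau^j\E_\gamma(\ip gu+\mathrm i\|u\|\gamma)^j$. These are scaled Hermite polynomials. They satisfy $\E_g\chi_{j,u}\chi_{j,u'}=j!\,\tau^{2j}\ip u{u'}^j$, and those of different degrees are orthogonal. Taylor's formula gives
\begin{equation}\label{taylor}
\tilde f_u(\ip Xu)=\sum_{j<p}f_u^{(j)}(a_u)\,\chi_{j,u}/j!.
\end{equation}
Multiply by $u$ and average over $T$. The term $j=0$ is $F$. The term $j=1$ is
\[
c\,\tau g+\tau\,\E_T[f_u'(a_u)(uu^\top-I)]\,g.
\]
By \eqref{dual}, its second part has mean squared norm at most $\tau^2\lambda B^2=\lambda B^2s^2/D$.

For $j\ge2$, let $u,u'$ be independent and uniform in $T$. Since $\E_u\ip u{u'}^4\le(\lambda+1)\|u'\|^4$, we have $\E[1_{u,u'\in T_0}\ip u{u'}^4]=O(D^2)$. Also $|\ip u{u'}|\le2D$ on $T_0\times T_0$. By H\"older's inequality with exponents $4$ and $4/3$, term $j$ has mean squared norm
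\[
\frac{\tau^{2j}}{j!}\E_{u,u'}\big[f_u^{(j)}(a_u)f_{u'}^{(j)}(a_{u'})\ip u{u'}^{j+1}\big]
\le\tau^{2j}(2D)^{j-2}B^2\,O(D^{3/2})=O(B^2s^{2j}D^{-1/2}).
\]
The claim follows because $s^{2p}=D^{1/8}$.
\end{proof}

The procedure will not know $w$, so it guesses. A \emph{guess for $f$} draws $X\sim\mathcal N(0,\tau^2I)$ and an independent uniform $\hat c\in[0,D]$, and returns $\hat c$ and
\[
h=H_f(X)-\hat cX.
\]
Suppose that $\|w\|\le2$. The density of $\mathcal N(w,\tau^2I)$ with respect to $\mathcal N(0,\tau^2I)$ has second moment at most $e^{4/\tau^2}$. By Cauchy--Schwarz, an event of probability at least $\frac12$ under the first law has probability at least $\frac14e^{-4/\tau^2}$ under the second.

In each use below we specify a number $c\in[0,D]$ and an event of probability at least $0.8$ under $\mathcal N(w,\tau^2I)$. The guess is \emph{lucky} if that event holds, $\|X\|\le3s$, and $|\hat c-c|\le1/D$. A lucky guess has $\|(c-\hat c)X\|=o(1)$, and
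\begin{equation}\label{lucky}
\Pr[\text{lucky}]\ge\tfrac14D^{-2}\exp\big(-4D^{1-1/(8p)}\big).
\end{equation}

\subsection{Halving the distance to the hidden direction}

Suppose that we know a ball $\mathcal B$ of radius $\rho$ that contains $v$. For a point $\hat v\in\mathcal B$, put $w=(v-\hat v)/\rho$ and $a_u=\ip wu$, so that $\|w\|\le2$. We would like to apply a polynomial of high degree to $a_u$, but only its fourth moment is bounded. So we first move $\hat v$ until this particular residual has a small $p$th moment.

\begin{lemma}[Reducing the Tails of the Residual]\label{tails}
Given $\hat v\in\mathcal B$ and $R\ge4\sqrt p$ with $\nu(w)\le R$, one lucky guess yields a point of $\mathcal B$ whose residual $w'$ has $\nu(w')^p\le0.9R^p$.
\end{lemma}

\begin{proof}
Make a guess for the family $f_u(x)=x^{p-1}$, $u\in T_0$. For the analysis only, call $u\in T_0$ \emph{light} if $|a_u|\le s^2$, and \emph{heavy} otherwise. The map $f\mapsto H_f$ is linear, so we may treat the two kinds separately.

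On the light points, Lemma~\ref{deconv} applies with $B=O(s^{2p})=O(D^{1/8})$. Its error has $\E\|e\|^2=O(D^{-1/8})$. Its constant is $c=(p-1)\E_T[1_{\rm light}a_u^{p-2}]$, which satisfies $0\le c\le\min\{D,pR^{p-2}\}$.

On the heavy points put $\zeta_u=\tilde f_u(\ip Xu)-a_u^{p-1}$, and put $\zeta_u=0$ elsewhere. Since $\tau^2\|u\|^2\le2s^2$ and $a_u^2>s^4$, formula \eqref{taylor} gives $\E_g\zeta_u^2=O(a_u^{2p-2}/s^2)$. With $p'=p/(p-1)\le2$, Jensen's inequality gives $\E_g\|\zeta\|_{p'}^{p'}=O(s^{-p'}R^p)$.

By Markov's inequality, with probability at least $0.8$ we have both $\|e\|=o(1)$ and $\|\zeta\|_{p'}=o(1)R^{p-1}$. Use this event and this $c$ to define luck. A lucky guess then gives
\[
h=F-cw+e'+\E_T\zeta_uu,\qquad F=\E_T[1_{T_0}a_u^{p-1}u],\qquad\|e'\|=o(1).
\]

By convex programming, find $q$ that maximizes $\ip hq$, to within $1/D$, subject to $\nu(q)\le R$ and $\hat v+\rho q\in\mathcal B$. The vector $w$ is feasible, and we have $\|q-w\|\le2$ and $\nu(q-w)\le2R$. Since $\ip Fw=\nu(w)^p$, H\"older's inequality for the term $\zeta$ gives
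\[
\ip Fq\ge\nu(w)^p-4pR^{p-2}-o(1)R^p.
\]
Move to $\hat v+\beta\rho q\in\mathcal B$, where $\beta=1/(4p)$. The new residual is $w'=w-\beta q$. By Taylor's theorem and H\"older's inequality,
\begin{align*}
\nu(w')^p&\le\nu(w)^p-p\beta\ip Fq+\tfrac12p^2\beta^2(1+\beta)^{p-2}R^p\\
&\le\tfrac34\nu(w)^p+pR^{p-2}+\tfrac1{16}R^p+o(1)R^p\le\big(\tfrac78+o(1)\big)R^p,
\end{align*}
where the last step uses $R^2\ge16p$.
\end{proof}

\begin{lemma}[Using the Concentration]\label{atom}
If $\rho\ge\ell\eta$ and $\nu(w)\le R=4\sqrt p$, then one lucky guess yields a point within $\rho/2$ of $v$.
\end{lemma}

\begin{proof}
Let $\mathsf T_\ell$ be the Chebyshev polynomial of odd degree $\ell$, and put
\[
P(t)=\int_0^t\left(\frac{\mathsf T_\ell(x)}{\ell x}\right)^2dx.
\]
This is a polynomial of degree $2\ell-1$ with $P'\ge0$ on $\R$. For $|x|\le1$ we have $|\mathsf T_\ell(x)|=|\sin(\ell\arcsin x)|\le\min\{1,\ell|x|\}$. For $|x|\ge1$ we have $|\mathsf T_\ell(x)|\le(2|x|)^\ell$. Consequently
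\begin{equation}\label{cheb}
P'(t)\ge\sin^2(1)\ge\tfrac12\ \text{ for }|t|\le\frac1\ell,\qquad
|P(t)|\le\frac2\ell+\frac{(2|t|)^{2\ell}}{\ell^2}\ \text{ for all }t.
\end{equation}

The procedure knows the numbers $b_u=-\ip{\hat v}u/\rho$, and $a_u-b_u=\ip vu/\rho$. Call $u$ \emph{active} if $u\in T_0$ and $|b_u|\le3R$. Make a guess for the family
\[
f_u(x)=8R\,P\Big(\frac{x-b_u}{8R}\Big)\ \text{ for active }u,\qquad f_u=0\ \text{ otherwise}.
\]
The coefficients are $O(1)$ and $4(2\ell-1)\le p$, so Lemma~\ref{deconv} applies with $B=O(1)$. Define luck using its constant $c$ and the event $\|e\|\le D^{-1/8}$. A lucky guess gives $\|h-(F-cw)\|=o(1)$.

We show that $F$ is small and $c$ is not. Let $t_u=(a_u-b_u)/(8R)$. Then $\|1_{\rm active}\,2t_u\|_p\le(R+3R)/(4R)=1$. By \eqref{dual} and \eqref{cheb},
\[
\|F\|\le\|f_u(a_u)\|_2\le8R\,(2/\ell+1/\ell^2)\le24R/\ell.
\]
Any $u\in T_0$ with $|\ip vu|\le\eta$ and $|a_u|\le2R$ is active and has $|t_u|\le1/\ell$. Such points have mass at least $\alpha-2^{-p}-\lambda/D\ge\alpha/2$. By \eqref{cheb}, $c\ge\alpha/4$. Therefore
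\[
\|w+h/\hat c\|\le\frac{96R}{\alpha\ell}+o(1)=\frac{384\sqrt8}{\alpha\sqrt\ell}+o(1)\le\frac12,
\]
and $\hat v-\rho h/\hat c$ is the required point.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{direction}]
Start with the unit ball around the origin. While the radius $\rho$ is at least $\ell\eta$, do the following. Let $\hat v$ be the center of the ball, so that $\nu(w)\le\sqrt{2D}$. Apply Lemma~\ref{tails} $O(\log D)$ times, multiplying the bound $R$ by $0.9^{1/p}$ each time, until $R\le4\sqrt p$. Then apply Lemma~\ref{atom} to obtain a ball of radius $\rho/2$. When the loop ends, output the center.

The number of steps does not depend on luck, so the procedure takes polynomial time and makes $O(\log D)$ guesses. If all of them are lucky, the output is within $\ell\eta$ of $v$. Each guess uses fresh randomness, so by \eqref{lucky} this has probability at least
\[
\exp\big(-O(D^{1-1/(8p)}\log D)\big)\ge\exp\big(-O(D^{1-1/(72\ell)})\big).\qedhere
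\]
\end{proof}

\section{Proof of the Lower Bounds}\label{app-lower}

\begin{proof}[Proof of Theorem~\ref{lower}]
In each part we build one distribution with many admissible conditions, whose projections are more than $2\varepsilon$ apart. The algorithm's input has the same law whichever of them is $c^*$, and a listed matrix can serve at most one of them. So the expected list size is at least $0.99$ times their number.

\emph{Part 1.} Split the coordinates into $d/b$ blocks of size $b$. Independently for each block $j$, set $x_j=1$ with probability $\mu$. If $x_j=1$, the block is zero. Otherwise its entries are independent uniform signs times $(1-\mu)^{-1/2}$. Given $x_j=1$, the mean is zero and the covariance projects onto the other blocks. These $d/b$ projections are at pairwise distance $\sqrt{2b}$.

Let $Q$ be supported on the other blocks. The off-diagonal and diagonal parts of $y^\top Qy$ are uncorrelated. The first has variance at most $4\sum_{i\ne i'}Q_{ii'}^2$. The second has variance at most $\frac{\mu b}{1-\mu}\sum_iQ_{ii}^2\le2\sum_iQ_{ii}^2$. So each condition has $4$-bounded variance.

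\emph{Part 2.} We use second-order Reed--Muller codes. Write $d=2^h$ with $h$ odd, and index the coordinates by $\mathbb F_2^h$. Let $\mathcal Q$ be the set of polynomials $\sum_{i<j}q_{ij}z_iz_j$ over $\mathbb F_2$, so that $|\mathcal Q|=d^{(h-1)/2}$. The \emph{radical} of $q\in\mathcal Q$ is the kernel of the alternating form $q(z+z')+q(z)+q(z')$.

The radical has odd dimension, so it has either one nonzero vector or at least seven. For uniform $q$, the expected number is $(d-1)2^{-(h-1)}<2$. Hence the radical has dimension one with probability at least $5/6$. By symmetry, for each $\kappa\ne0$ it equals $\{0,\kappa\}$ with probability at least $5/(6(d-1))$.

A uniform polynomial of degree at most two takes independent uniform values at any four distinct points, since a product of two affine functions can vanish on three of them and equal $1$ on the fourth. Draw a multiset $\mathcal A$ of $d^5$ independent uniform members of $\mathcal Q$. For $a$ uniform in $\mathcal A$ and a uniform affine function $b$, put $\sigma_z=(-1)^{a(z)+b(z)}$. By the bounds of Chernoff and Hoeffding and a union bound, for large $d$ we can fix $\mathcal A$ so that:
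\begin{enumerate}
\item[(i)] for all $q\in\mathcal Q$ and $\kappa\ne0$, at least $m_0=\lceil0.8d^5/(d-1)\rceil$ members $a$ give $a+q$ the radical $\{0,\kappa\}$;
\item[(ii)] the product of any four distinct coordinates of $\sigma$ has mean at most $d^{-2}$ in absolute value.
\end{enumerate}
The coordinates of $\sigma$ are pairwise independent uniform signs. So (ii) gives
\[
\Var(\sigma^\top Q\sigma)\le2\|Q\|_F^2+d^{-2}\Big(\sum_{z,z'}|Q_{zz'}|\Big)^2\le3\|Q\|_F^2.
\]
Let $y=\sqrt{1-1/d}\,\sigma$, and let $x\in\{0,1\}^{2d^6}$ be the indicator vector of the pair $(a,b)$. Every set of pairs is then described by a $1$-DNF.

Fix $q\in\mathcal Q$. For each $\kappa\ne0$, choose exactly $m_0$ members $a$ as in (i). For such an $a$ and $\phi=a+b+q$, the function $\phi(z+\kappa)+\phi(z)$ is constant in $z$, and it equals $1$ for half of the choices of $b$. Let $c_q$ select these pairs. It has probability at least $0.4$.

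Given $c_q$ and $a$, the mean of $(-1)^{\phi(z)+\phi(z')}$ is $1$ if $z=z'$, is $-1$ if $z+z'=\kappa$, and is $0$ otherwise. Given $c_q$, the vector $\kappa$ is uniform among nonzero vectors, and the constant term of $b$ is an independent uniform bit. So $\mathcal D|c_q$ has mean zero and covariance
\[
\Pi_q=I-v_qv_q^\top,\qquad v_q=d^{-1/2}\big((-1)^{q(z)}\big)_z.
\]
On $c_q$ we have $y^\top Qy=y^\top\Pi_qQ\Pi_qy$. Its conditional variance is thus at most $(3/0.4)\|\Pi_qQ\Pi_q\|_F^2$, so $c_q$ is admissible.

Finally, a nonconstant polynomial of degree at most two takes each value on at least a quarter of $\mathbb F_2^h$. For $q\ne q'$ this gives $|\ip{v_q}{v_{q'}}|\le\frac12$, and so $\|\Pi_q-\Pi_{q'}\|_F\ge\sqrt{3/2}>1.2$.
\end{proof}

\end{document}
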